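# On the Cost of a D.C. Representation: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A d.c. function has many representations $f-g$ with $f,g$ convex. We ask how many evaluations of values and subgradients are needed to minimize it over a known compact convex set in $\mathbb R^n$, with guaranteed error $\varepsilon$, if $f$ and $g$ are only assumed to be $L$-Lipschitz. Let $P(s)$ be the volume of the $(s/L)$-neighbourhood of the $s$-optimal set, measured in balls of radius $s/L$. We show that a variant of the prismatic algorithm of Horst, Phong, Thoai and de Vries needs at most $C^n\sum_r\sqrt{P(2^r\varepsilon)}$ evaluations for every representation, where $r$ runs over $O(\log(1/\varepsilon))$ scales. Conversely, every objective with an $(L/2)$-Lipschitz representation has, for each $\varepsilon$, an $L$-Lipschitz representation on which any method needs $c^n\max_r\sqrt{P(2^r\varepsilon)}$ evaluations in expectation. Here $C,c>0$ are absolute constants. Scale by scale, this is the square root of the known cost of Lipschitz optimization.

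**Key words.** Global optimization, d.c. programming, prismatic partition, outer approximation, oracle complexity, volume product, optimal transport

## 1. Introduction

We study the problem

$$\text{glob min } F(x)=f(x)-g(x)\quad\text{s.t. } x\in D, \tag{P}$$

where $D\subset\mathbb R^n$ is a known compact convex set, possibly without interior points. Fix a norm with unit ball $B$, and let $R>0$ be the diameter of $D$. We call $(f,g)$ an *$L$-representation* of $F$ if $f,g$ are convex and $L$-Lipschitz on $\mathbb R^n$ and $f-g=F$ on $D$. Finite convex functions can always be made Lipschitz by changing them away from $D$. An *evaluation* at $x$ returns $f(x)$, $g(x)$ and a subgradient of $f$ at $x$.

Horst, Phong, Thoai and de Vries (1991) solve (P) by linear programs, approximating $f$ by cuts and $g$ by interpolation on simplices. They single out the construction of a representation as the main difficulty in using the generality of d.c. functions, and their algorithm accepts whichever one has been found. This suggests a question. *For a given objective $F$, what is an arbitrary representation worth?* Adding the same convex function to $f$ and $g$ leaves $F$ unchanged, but it changes every cut and every bound.

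The natural comparison is with methods that use only a Lipschitz constant. Let $F^*$ be the optimal value, and for $s>0$ set

$$X(s)=\{x\in D:F(x)\le F^*+s\},\quad U(s)=X(s)+\frac sL B,\quad P(s)=\frac{\operatorname{vol}U(s)}{\operatorname{vol}((s/L)B)}.$$

Thus $P(s)\ge1$, and $P$ does not depend on the representation. Throughout, $0<\varepsilon\le LR$ and $m=\lfloor\log_2(LR/\varepsilon)\rfloor$. If $D$ has interior points, then $\sum_{r=0}^mP(2^r\varepsilon)$ has the order of

$$H(\varepsilon)=\int_D\Big(\frac{L}{F(x)-F^*+\varepsilon}\Big)^n dx$$

(see Section 5). Hansen, Jaumard and Lu (1991) used this integral to analyse Piyavskii's method for $n=1$. Bachoc, Cesari and Gerchinovitz (2021) proved that in every dimension it gives the cost of certified Lipschitz optimization up to a logarithmic factor, when the known Lipschitz bound is not tight. See also Zhao (2026).

For convex components, the classical order is $\varepsilon^{-n/2}$, which comes from uniform polyhedral approximation (Dudley (1974), Bronshtein (1976); for adaptive schemes, Kamenev (1992)). Pirani and Ulus (2025) solve (P) by repeatedly minimizing a cutting plane model of $f$ minus $g$. For $f\in C^2$, Pirani (2026) bounds their iterations by $O(\varepsilon^{-d/2})$, where $d$ is the dimension spanned by the ranges of the Hessians of $f$. His lower bound concerns uniform approximation. These estimates do not use the size of $X(s)$. The analysis of the cluster effect (Du and Kearfott (1994)) does use it, but its improvement over Lipschitz methods rests on second-order bounds, which nonsmooth components do not provide.

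Our purpose is to show that, if $F$ has an $(L/2)$-representation, the number of evaluations required by its worst $L$-representation lies between

$$c^n\max_{0\le r\le m}\sqrt{P(2^r\varepsilon)}\qquad\text{and}\qquad C^n\sum_{r=0}^m\sqrt{P(2^r\varepsilon)}. \tag{1}$$

For fixed $n$, the two bounds have the same order when $P(s)$ is of order $s^{-a}$ with $a>0$. In general they differ by a factor $O(m+1)$. No smoothness or growth condition is assumed. We count evaluations only, and the estimates do not bound the number of linear programs.

Two ideas are borrowed. Arya, da Fonseca and Mount (2012) obtained a square root of surface area in polytope approximation by multiplying the volumes of mutually polar sets. We apply this device to the trial points of an algorithm and to the nonconvex sets $X(s)$. The lower bound uses the standard volume estimate for sections in the theory of the Monge–Ampère equation (see Gutiérrez (2001)), applied to a transport map onto $U(s)$.

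Section 2 outlines the method, and Section 3 contains two geometric estimates. Sections 4 and 5 prove the upper and the lower bound. Examples follow in Section 6.

## 2. Outline of the Method

Suppose that evaluations at $x^1,\dots,x^k\in D$ have produced subgradients $p^i\in\partial f(x^i)$. The lower model of $f$ is

$$f_k(x)=\max_{i\le k}\{f(x^i)+(p^i)^T(x-x^i)\}.$$

As upper model of $g$ we admit any convex $L$-Lipschitz function $g_k\ge g$ that agrees with $g$ at $x^1,\dots,x^k$. The standard choice is

$$g_k(x)=\max\{l(x): l\text{ affine and $L$-Lipschitz},\ l(x^i)\le g(x^i)\ (i\le k)\}, \tag{2}$$

which needs no further evaluations. If $g$ is cheap and only the cuts are counted, one may take $g_k=g$, and then $L$ need not be known.

The next trial point $x^{k+1}\in D$ and a number $\beta_{k+1}$ are required to satisfy

$$\beta_{k+1}\le\min_D(f_k-g_k),\qquad (f_k-g_k)(x^{k+1})\le\beta_{k+1}+\frac{\varepsilon}{60}. \tag{3}$$

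In particular, $\beta_{k+1}\le F^*$.

Such a pair can be found by the prismatic bounding operation of Horst *et al.* (1991). Keep a simplicial partition of a simplex $S_0\supset D$. For each member $S$, let $g_k^S$ be the affine interpolant of $g_k$ at the vertices of $S$, and compute

$$\beta(S)=\min\{t-g_k^S(x):x\in S\cap D,\ t\ge f_k(x)\}, \tag{4}$$

with $\beta(S)=+\infty$ if $S\cap D=\emptyset$. Select $S$ with the least bound, and let $(x,t)$ solve (4). If $g_k^S(x)-g_k(x)\le\varepsilon/60$, then $x$ and $\beta(S)$ satisfy (3). Otherwise subdivide $S$ and repeat.

No simplex of diameter at most $\varepsilon/(60L)$ is subdivided. Hence this loop is finite for every exhaustive subdivision process, such as bisection. If $D$ and $B$ are polytopes, (2) and (4) are linear programs.

The original algorithm may cut and subdivide in the same iteration. Here an evaluation is made only when the interpolation error at the trial point is small. The analysis uses only (3), so it also applies when the models are minimized exactly.

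## 3. Basic Estimates

### 3.1. KNOWN RESULTS

Let $K^\circ$ denote the polar of $K$, and let $\omega_n$ be the volume of the Euclidean unit ball. We use three published results.

(A) There is an absolute constant $\gamma\in(0,1]$ such that $\operatorname{vol}K\operatorname{vol}K^\circ\ge\gamma^n\omega_n^2$ for every convex body $K$ with $0\in\operatorname{int}K$ (Bourgain and Milman (1987)). The nonsymmetric case follows from the symmetric one by the Rogers–Shephard inequality.

(B) If a convex body $K$ has centroid $0$, then $\operatorname{vol}K\operatorname{vol}K^\circ\le\omega_n^2$ (the Blaschke–Santaló inequality; see Schneider (2014)).

(C) Let $G$ be nonempty, bounded, open and convex, and let $U$ be compact with positive volume. There is a convex function $\psi:G\to\mathbb R$ whose gradient maps the uniform distribution on $G$ to that on $U$ (Brenier (1991), McCann (1995)).

### 3.2. SEPARATED CUTS

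The following quantity records the influence of the representation. Let $\Gamma(s)$ be the set of $q\in2LB^\circ$ for which some $x\in X(s)$ satisfies

$$f(y)\ge f(x)+q^T(y-x)-s\qquad\forall y\in D.$$

Set $\theta(s)=\operatorname{vol}\Gamma(s)/\operatorname{vol}(2LB^\circ)$. Then $\theta$ is nondecreasing and $\theta\le1$.

**LEMMA 1.** *Let $0<\eta\le s/5$ and $x_1,\dots,x_N\in X(s)$. Let $l_1,\dots,l_N$ be $L$-Lipschitz affine functions with $l_i\le f$ on $D$ and $f(x_i)-l_i(x_i)\le\eta$. Suppose that*

$$\max\{f(x_i)-l_j(x_i),\ f(x_j)-l_i(x_j)\}>14\eta\qquad(i\ne j).$$

*Then*

$$N^2\le\Big(\frac{32s}{\gamma\eta}\Big)^n\theta(s)P(4s).$$

*Proof.* Let $p_i$ be the gradient of $l_i$. Put $\Omega=D+(\eta/L)B$ and $u_i=f-l_i+2\eta$. The function $u_i$ is convex, $2L$-Lipschitz and nonnegative on $\Omega$. Moreover,

$$u_i(x_i)\le3\eta,\qquad \max\{u_j(x_i),u_i(x_j)\}>16\eta\quad(i\ne j). \tag{5}$$

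The convex body

$$K_i=\{h:x_i+h\in\Omega,\ u_i(x_i+h)\le5\eta\}$$

contains $(\eta/L)B$. We proceed in four steps.

(a) *The sets $x_i+\frac12K_i$ are disjoint.* Suppose that $z=x_i+h/2$, with $h\in K_i$, also lies in $x_j+\frac12K_j$. By convexity, $u_j(z)\le4\eta$. The function $w=u_j-u_i$ is affine, with $w(z)\le4\eta$ and $w(x_i+h)\ge-5\eta$. Hence

$$w(x_i)=2w(z)-w(x_i+h)\le13\eta,$$

and $u_j(x_i)\le16\eta$. By symmetry $u_i(x_j)\le16\eta$, contradicting (5).

(b) *The sets $Q_i=p_i+\eta K_i^\circ$ are disjoint subsets of $\Gamma(s)$.* We first show that

$$\eta v^T(x-x_i)\le\eta+\tfrac12u_i(x)\qquad(v\in K_i^\circ,\ x\in\Omega). \tag{6}$$

This is clear if $u_i(x)\le5\eta$. Otherwise put $\tau=2\eta/u_i(x)<1$. Convexity gives $\tau(x-x_i)\in K_i$, so $v^T(x-x_i)\le1/\tau$, and (6) follows.

Suppose that $p_i+\eta v_i=p_j+\eta v_j$ with $v_i\in K_i^\circ$, $v_j\in K_j^\circ$ and $i\neq j$. Write $\Sigma=u_i(x_j)+u_j(x_i)$. Since $u_i-u_j$ has gradient $p_j-p_i$, we obtain

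$$\Sigma-6\eta\le(p_j-p_i)^T(x_j-x_i)=\eta v_i^T(x_j-x_i)+\eta v_j^T(x_i-x_j)\le2\eta+\tfrac12\Sigma.$$

Thus $\Sigma\le16\eta$, again contradicting (5).

Next, $K_i^\circ\subset(L/\eta)B^\circ$ implies $Q_i\subset2LB^\circ$. For $q=p_i+\eta v\in Q_i$ and $y\in D$, (5) and (6) give

$$f(y)-f(x_i)-q^T(y-x_i)=u_i(y)-u_i(x_i)-\eta v^T(y-x_i)\ge-4\eta\ge-s.$$

Hence $Q_i\subset\Gamma(s)$.

(c) *Truncation of $K_i$.* Choose $q_i\in\partial g(x_i)$. Since $f-g$ is $2L$-Lipschitz, it is at least $F^*-2\eta$ on $\Omega$. For $h\in K_i$ we have $f(x_i+h)\le f(x_i)+p_i^Th+3\eta$, and therefore

$$-2\eta\le(f-g)(x_i+h)-F^*\le s+3\eta+(p_i-q_i)^Th. \tag{7}$$

As $s+5\eta\le2s$, the vector $e_i=(q_i-p_i)/(2s)$ belongs to $K_i^\circ$. Define

$$A_i=\{h\in K_i:-e_i^Th\le1\}.$$

By (7), $f-g\le F^*+3s+3\eta$ on $x_i+A_i$. Each point of this set is within $\eta/L$ of a point of $D$, at which $F\le F^*+4s$. Thus $x_i+A_i\subset U(4s)$.

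The truncation enlarges the polar only moderately. Indeed, $0,e_i\in K_i^\circ$ gives

$$A_i^\circ=\operatorname{conv}(K_i^\circ\cup\{-e_i\})\subset-e_i+2K_i^\circ,$$

so that $\operatorname{vol}A_i^\circ\le2^n\operatorname{vol}K_i^\circ$.

(d) *Counting.* Apply (A) to $A_i$ and (B) to $B$. This yields

$$\operatorname{vol}(\tfrac12A_i)\operatorname{vol}Q_i\ge(\gamma\eta/4)^n\operatorname{vol}B\operatorname{vol}B^\circ.$$

Take square roots and sum over $i$. By (a)–(c) and the Cauchy–Schwarz inequality,

$$N^2(\gamma\eta/4)^n\operatorname{vol}B\operatorname{vol}B^\circ\le\operatorname{vol}U(4s)\operatorname{vol}\Gamma(s)=(8s)^nP(4s)\theta(s)\operatorname{vol}B\operatorname{vol}B^\circ.\qquad\square$$

### 3.3. MANY INDISPENSABLE CUTS

The next lemma shows that the square root is attained whatever the shape of $X(s)$.

**LEMMA 2.** *Let $s>0$ and $0<\lambda\le L/2$. There are points $x_1,\dots,x_N\in X(s)$ and $\lambda$-Lipschitz affine functions $l_1,\dots,l_N$ such that*

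$$l_i(x_i)\ge l_j(x_i)+3s\quad(i\ne j),\qquad N\ge\frac14\Big(\frac{\gamma\lambda}{16L}\Big)^{n/2}\sqrt{P(s)}.$$

*Proof.* Apply (C) to $G=\operatorname{int}(\lambda B^\circ)$ and $U=U(s)$. Let $G_0$ consist of the $p\in G$ at which $\nabla\psi(p)$ exists and lies in $U$. This set has full measure in $G$. For $p\in G_0$ define

$$\psi_p(q)=\psi(q)-\psi(p)-\nabla\psi(p)^T(q-p),\qquad W(p)=\{q\in G:\psi_p(q)\le4s\}.$$

The function $\psi_p$ is convex and nonnegative, and $W(p)$ is a convex neighbourhood of $p$. Let $b$ be its centroid and $K=W(p)-b$.

If $q\in(b+\frac12K)\cap G_0$ and $w\in K$, then $q+w/2\in W(p)$. Hence

$$\tfrac12\nabla\psi_p(q)^Tw\le\psi_p(q+w/2)-\psi_p(q)\le4s.$$

So $\nabla\psi$ maps almost all of $b+\frac12K$ into $\nabla\psi(p)+8sK^\circ$. The transport property gives

$$\frac{2^{-n}\operatorname{vol}K}{\operatorname{vol}G}\le\frac{(8s)^n\operatorname{vol}K^\circ}{\operatorname{vol}U}.$$

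Using (B) for the closure of $K$ and (A) for $B$, we find

$$\Big(\frac{\operatorname{vol}W(p)}{\operatorname{vol}G}\Big)^2\le\frac{(16s)^n\omega_n^2}{\operatorname{vol}G\operatorname{vol}U}\le\Big(\frac{16L}{\gamma\lambda}\Big)^n\frac1{P(s)}=:\delta^2.$$

Choose $M=\lceil1/(2\delta)\rceil$ independent uniform points $p_i\in G_0$. The expected number of ordered pairs $i\ne j$ with $p_j\in W(p_i)$ is at most $M(M-1)\delta\le M/2$. Fix an outcome with at most $M/2$ such pairs, and delete one index from each. There remain $N\ge M/2\ge1/(4\delta)$ indices.

For these indices put $l_i(x)=p_i^Tx-\psi(p_i)$ and $z_i=\nabla\psi(p_i)$. Then

$$l_i(z_i)-l_j(z_i)=\psi_{p_i}(p_j)>4s\qquad(i\neq j).$$

Choose $x_i\in X(s)$ within distance $s/L$ of $z_i$. Since $l_i-l_j$ is $L$-Lipschitz, the assertion follows. $\square$

## 4. The Algorithm

*Initialization.* Choose a simplex $S_0\supset D$ and a point $x^1\in D$. Evaluate at $x^1$ and set $\alpha_1=F(x^1)$.

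*Iteration $k$* $(k=2,3,\dots)$.

k.1. From the models $f_{k-1},g_{k-1}$, determine $x^k$ and $\beta_k$ according to (3).

k.2. Evaluate at $x^k$ and set $\alpha_k=\min\{\alpha_{k-1},F(x^k)\}$.

k.3. If $\alpha_k-\beta_k\le\varepsilon$, stop. Then $F^*-\varepsilon\le\beta_k\le F^*$, and the best trial point is $\varepsilon$-optimal. Otherwise go to the next iteration.

**THEOREM 1.** *There is an absolute constant $C_0$ such that, for every $L$-representation, the number of trial points is at most*

$$C_0^n\Big(1+\sum_{r=0}^m\sqrt{\theta(2^r\varepsilon)P(2^r\varepsilon)}\Big)\le(2C_0)^n\sum_{r=0}^m\sqrt{P(2^r\varepsilon)}. \tag{8}$$

*With the model (2), no other evaluations are made.*

*Proof.* Consider an iteration $k$ that does not stop. Put

$$\Delta_k=F(x^k)-F^*,\qquad\sigma_k=F^*-\beta_k,\qquad d_k=f(x^k)-f_{k-1}(x^k).$$

These numbers are nonnegative, and $\Delta_k+\sigma_k>\varepsilon$. Both models are exact at $x^1$, so each has error at most $2LR$ on $D$. By (3),

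$$\Delta_k+\sigma_k\le4LR+\varepsilon/60<2^{m+4}\varepsilon.$$

Fix $s=2^r\varepsilon$ with $1\le r\le m+4$, and consider the iterations with $s/2<\Delta_k+\sigma_k\le s$. Their trial points lie in $X(s)$. Each belongs to at least one of three classes:

(I) $d_k>s/120$;

(II) $d_k\le s/120$ and $\Delta_k>s/4$;

(III) $d_k\le s/120$ and $\sigma_k>s/4$.

In class (I), let $l_k$ be the cut generated at $x^k$. It is exact at $x^k$, and for $i<k$ in this class,

$$f(x^k)-l_i(x^k)\ge d_k>s/120.$$

Thus Lemma 1 applies with $\eta=s/1680$.

In the other two classes the cuts need not be separated, and we obtain minorants of $f$ from the model of $g$. Let $w_k$ be an affine minorant of $g_{k-1}$ that is exact at $x^k$, and set $l_k=w_k+\beta_k$. This function is $L$-Lipschitz. By (3),

$$l_k\le g_{k-1}+\beta_k\le f_{k-1}\le f\ \text{ on }D,\qquad f(x^k)-l_k(x^k)\le d_k+\frac\varepsilon{60}\le\frac s{60}.$$

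For $i<k$ we have $w_k(x^i)\le g_{k-1}(x^i)=g(x^i)$, and hence

$$f(x^i)-l_k(x^i)\ge F(x^i)-\beta_k=\Delta_i+\sigma_k.$$

The right side exceeds $s/4$ if $i$ and $k$ both lie in (II), or both in (III). Lemma 1 therefore applies to each of these classes with $\eta=s/60$.

Since $\theta(s)\le\theta(4s)$, the number of iterations at scale $s$ is at most

$$3\,(32\cdot1680/\gamma)^{n/2}\sqrt{\theta(4s)P(4s)}.$$

Now sum over $r$. The terms with $r+2\le m$ occur in (8). At most six terms remain. For these $4s>LR$, so $U(4s)$ lies in a ball of radius $8s/L$ and $P(4s)\le2^n$. Adding the first and the last trial point proves the first bound. The second follows from $\theta\le1\le P$. $\square$

## 5. Unfavourable Representations

**DEFINITION 1.** An *$\varepsilon$-method* is a possibly randomized procedure which, for every pair of convex $L$-Lipschitz functions $f,g$ and every choice of the returned subgradients, outputs with probability at least $2/3$ a number in $[F^*-\varepsilon,F^*]$.

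We allow such a method to evaluate anywhere in $\mathbb R^n$, and even to know $g$ completely. It may also be designed with one particular objective in mind.

**THEOREM 2.** *There is an absolute constant $c>0$ with the following property. Let $F$ have an $(L/2)$-representation.*

*(a) For each $\varepsilon\in(0,LR]$, there is an $L$-representation of $F$, with a choice of subgradients, on which every $\varepsilon$-method makes in expectation at least*

$$c^n\max_{0\le r\le m}\sqrt{P(2^r\varepsilon)}$$

*evaluations.*

*(b) There is a single $L$-representation of $F$ for which this bound, divided by $(m+1)^n$, holds for all $\varepsilon\in(0,LR]$.*

*Proof.* Let $(\bar f,\bar g)$ be an $(L/2)$-representation.

(a) Let $s=2^r\varepsilon$ attain the maximum. Apply Lemma 2 with $\lambda=L/2$, and set

$$\varphi=\max_il_i,\qquad f=\bar f+\varphi,\qquad g=\bar g+\varphi.$$

Call the least $i$ with $l_i(x)=\varphi(x)$ the *index* of $x$. At a point of index $i$, return a fixed subgradient of $\bar f$ plus the gradient of $l_i$.

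Let $\varphi^{(i)}$ arise from $\varphi$ by replacing $l_i$ with $l_i-3s$. Consider the problem with components $\bar f+\varphi^{(i)}$ and $g$. By Lemma 2, $\varphi^{(i)}(x_i)=\varphi(x_i)-3s$. Its optimal value is therefore at most $F^*-2s\le F^*-2\varepsilon$, so no output is correct for both problems.

At every point whose index differs from $i$, the original answer is also valid for the modified problem. With the same random choices, the two runs thus coincide unless a point of index $i$ is evaluated. Since each run is correct with probability at least $2/3$, this event has probability at least $1/3$ in the original run. Summing over $i$ gives at least $N/3$ evaluations in expectation, which proves (a).

(b) For $k\ge0$ construct $\varphi_k$ as above, using

$$s_k=2^{-k}LR,\qquad\lambda_k=\frac{L}{4(k+1)^2},$$

and subtract a constant so that $\varphi_k(0)=0$. Since $\sum_k\lambda_k<L/2$, the series $\varphi=\sum_k\varphi_k$ defines a convex $(L/2)$-Lipschitz function. Add it to $\bar f$ and $\bar g$, and return the sum of the selected subgradients.

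Given $s=2^r\varepsilon$ with $0\le r\le m$, choose $k\le m$ with $s\le s_k<2s$. Then $P(s)\le2^nP(s_k)$. Apply the argument of (a) to the summand $\varphi_k$, keeping the others fixed. It gives at least

$$\frac1{12}\Big(\frac{\gamma}{128(m+1)^2}\Big)^{n/2}\sqrt{P(s)}$$

evaluations in expectation. $\square$

**REMARK.** Suppose that $D$ has interior points, and let constants depend on $D$ and the norm. For $s\le LR$, take a maximal $(s/L)$-separated subset of $X(s)$. The balls of radius $2s/L$ about its points cover $U(s)$. Those of radius $s/(2L)$ have disjoint interiors, and a fixed fraction of each lies in $D$, hence in $X(2s)$. Thus

$$\operatorname{vol}X(s)\le\operatorname{vol}U(s)=O(\operatorname{vol}X(2s)).$$

Multiplying by $(L/s)^n$ and summing over $s=2^r\varepsilon$ shows that $\sum_{r=0}^mP(2^r\varepsilon)$ has the order of $H(\varepsilon)$; points outside $X(2^m\varepsilon)$ contribute only $O(1)$ to the integral. Consequently, both bounds in (1) are within a factor $O(\sqrt{m+1})$ of $\sqrt{H(\varepsilon)}$.

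## 6. Illustrative Examples

We write $\asymp$ for equality up to constant factors.

**EXAMPLE 1.** Let $D$ have interior points, and let $F$ have an $(L/2)$-representation. Suppose that the optimal set $X^*$ has covering numbers $\asymp\rho^{-d}$ at small radii $\rho$, and that

$$F(x)-F^*\asymp\operatorname{dist}(x,X^*)^\kappa\quad\text{on }D,\qquad\kappa\ge1.$$

Then $\operatorname{vol}U(s)\asymp s^{(n-d)/\kappa}$ as $s\to0$, so $P(s)\asymp s^{-a}$ with $a=n-(n-d)/\kappa$. If $a>0$, the sum in (8) is geometric. For each $\varepsilon$, the worst $L$-representation then costs $\asymp\varepsilon^{-a/2}$ evaluations.

A constant objective gives the classical order $\varepsilon^{-n/2}$. A unique minimizer with $\kappa=2$ gives $\varepsilon^{-n/4}$. By Theorem 2(b), one fixed representation attains the order $\varepsilon^{-a/2}$ up to a power of $\log(1/\varepsilon)$.

**EXAMPLE 2.** The first test problem of Horst *et al.* (1991) is

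$$\min\ 4x_1^4+2x_2^2-4x_1^2\quad\text{s.t. } x_1^2-2x_1-2x_2-1\le0,\quad |x_1|,|x_2|\le1.$$

Its objective equals $(2x_1^2-1)^2+2x_2^2-1$. The only feasible minimizer is $x^*=(1/\sqrt2,0)$, which is interior and nondegenerate. Hence $P(s)\asymp1/s$.

Take their representation $f=4x_1^4+2x_2^2$, $g=4x_1^2$, made $(L/2)$-Lipschitz by a change far from $D$. In the definition of $\Gamma(s)$, choose $y$ at distance $\sqrt s$ from $x$ in the direction $q-\nabla f(x)$. For small $s$ this shows that $\Gamma(s)$ lies within $O(\sqrt s)$ of $\nabla f(x^*)$. Thus $\theta(s)=O(s)$, and Theorem 1 gives $O(\log(1/\varepsilon))$ evaluations. The worst $L$-representation of the same polynomial costs $\asymp\varepsilon^{-1/2}$, while $H(\varepsilon)\asymp\varepsilon^{-1}$.

**EXAMPLE 3.** For no deterministic method can the sum in (1) be replaced by the maximum. We use a resisting oracle in the manner of Nemirovsky and Yudin (1983). Let $D=B=[-1,1]$, $L=2$ and $g=0$. Fix an integer $M\ge1$, put $\rho_j=(10M)^{-j}$, and define

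$$V_j(x)=v_j+(2-j/M)|x-z_j|,\qquad f^{(j)}=\max_{i\le j}V_i\qquad(0\le j\le M),$$

starting from $z_0=v_0=0$. When the $(j+1)$-st point $y$ is queried, choose $z_{j+1}=z_j\pm2\rho_{j+1}$ with $|y-z_{j+1}|\ge2\rho_{j+1}$. Set $v_{j+1}=v_j+6\rho_{j+1}$ and answer according to $f^{(j+1)}$.

The intervals $J_j=[z_j-\rho_j,z_j+\rho_j]$ are nested, and the first $j$ queries lie outside $J_j$. We have

$$V_{j+1}(x)-V_j(x)\le10\rho_{j+1}-|x-z_j|/M,$$

so $f^{(j+1)}=f^{(j)}$ outside $J_j$. On $J_{j+1}$ we have $V_j\le v_{j+1}\le V_{j+1}$. It follows that $f^{(j)}$ has minimum $v_j$ and satisfies $f^{(j)}(x)\ge v_j+|x-z_j|$. Hence $P(s)\le3$ for all these objectives and all $s$.

After $j<M$ queries, both $f^{(j)}$ and a continuation $f^{(j+1)}$ agree with the answers. Their minima differ by $6\rho_{j+1}$. If $\varepsilon<(10M)^{-M}$, the method therefore needs at least $M$ evaluations on one of these objectives. This is a lower bound of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$, against $O(\log(1/\varepsilon))$ in Theorem 1.

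## References

Arya, S., da Fonseca, G. D., and Mount, D. M. (2012), Polytope Approximation and the Mahler Volume, *Proc. 23rd ACM–SIAM Symposium on Discrete Algorithms*, 29–42.

Bachoc, F., Cesari, T., and Gerchinovitz, S. (2021), Instance-Dependent Bounds for Zeroth-order Lipschitz Optimization with Error Certificates, arXiv:2102.01977.

Bourgain, J. and Milman, V. D. (1987), New Volume Ratio Properties for Convex Symmetric Bodies in $\mathbb R^n$, *Inventiones Mathematicae* **88**, 319–340.

Brenier, Y. (1991), Polar Factorization and Monotone Rearrangement of Vector-Valued Functions, *Communications on Pure and Applied Mathematics* **44**, 375–417.

Bronshtein, E. M. (1976), ε-Entropy of Convex Sets and Functions, *Siberian Mathematical J.* **17**, 393–398.

Du, K. and Kearfott, R. B. (1994), The Cluster Problem in Multivariate Global Optimization, *J. of Global Optimization* **5**, 253–265.

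Dudley, R. M. (1974), Metric Entropy of Some Classes of Sets with Differentiable Boundaries, *J. of Approximation Theory* **10**, 227–236.

Gutiérrez, C. E. (2001), *The Monge–Ampère Equation*, Birkhäuser, Boston.

Hansen, P., Jaumard, B., and Lu, S.-H. (1991), On the Number of Iterations of Piyavskii's Global Optimization Algorithm, *Mathematics of Operations Research* **16**, 334–350.

Horst, R., Phong, T. Q., Thoai, N. V., and de Vries, J. (1991), On Solving a D.C. Programming Problem by a Sequence of Linear Programs, *J. of Global Optimization* **1**, 183–203.

Kamenev, G. K. (1992), A Class of Adaptive Algorithms for Approximating Convex Bodies by Polyhedra, *Computational Mathematics and Mathematical Physics* **32**, 114–127.

McCann, R. J. (1995), Existence and Uniqueness of Monotone Measure-Preserving Maps, *Duke Mathematical J.* **80**, 309–323.

Nemirovsky, A. S. and Yudin, D. B. (1983), *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York.

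Pirani, F. M. (2026), DC Decompositions and Cutting-Plane Approximation: Geometry and Complexity, arXiv:2609.28319.

Pirani, F. M. and Ulus, F. (2025), Global Solution Algorithms for DC Programming via Polyhedral Approximations of Convex Functions, *J. of Global Optimization* **93**, 335–357.

Schneider, R. (2014), *Convex Bodies: The Brunn–Minkowski Theory*, 2nd edition, Cambridge University Press.

Zhao, R. (2026), The Instance-Dependent Price of Certified Lipschitz Optimization, arXiv:2612.00986.
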